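\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mask}{\mathsf{M}}
\newcommand{\sep}{\texttt{[SEP]}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\tok}{\mathsf{tok}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\nxt}{\mathsf{next}}

\title{On Simple Ways to Simulate PRAM:\\ Masked Diffusion and Remasking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked Diffusion Models (MDM) decode many tokens at once. \citet{yang2025powerful} showed that this lets them run any PRAM program at its parallel speed: a Transformer of constant depth and logarithmic embedding size simulates $T$ rounds of $P$ processors in $\bigO(T)$ steps with $\bigO(PT)$ context. With editing operations, the context shrinks to the space used by the machine. Their proofs assemble a bit-level processor in a Transformer programming language, once for each result. We give a short, self-contained proof of both results. We compute with words as integers, so that each instruction is a one-line formula and decoding itself converts the result back into bits. A single lemma then describes one round. Appending its output gives the time bound, and writing it alternately into the two halves of the context gives the space bound. Both simulations take $T+1$ steps, and the second needs no insertion or deletion.
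\end{abstract}

\section{Introduction}

A model that writes many tokens at once resembles a parallel computer. Positions play the part of processors, the sequence is their shared memory, and a decoding step is a tick of the clock. The main theorem of \citet[Theorem~1]{yang2025powerful} makes this precise: \emph{Masked Diffusion Models (MDM)} simulate the \emph{Parallel Random Access Machine (PRAM)} with constant slowdown, in context proportional to the total work. Its companion (their Theorem~4) says that \emph{Any-Process MDM (AP-MDM)}, which may also remask, insert and delete, needs context proportional only to the space.

The proofs are much longer than this picture suggests. They use a programming language, \texttt{E-FASP}, whose equivalence with Transformers is deferred to \citet{yang2025pencil}. Its operator library is extended with a carry-lookahead adder, a subtractor and shifters. Two PRAM interpreters are then written in two variants of the language. The second runs on an auxiliary rewriting model, which must in turn be simulated by a three-phase protocol of insertions, remaskings and deletions. This raises a question:

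\begin{center}
\textit{How much of a computer has to be built inside the Transformer?}
\end{center}

We find that \textbf{integer arithmetic and one kind of lookup are enough}. Two observations remove the rest.

\textbf{No Arithmetic Circuits:}~ The network never needs the bits of a result that it has just computed. It only has to name a token, and the logits $2vy-v^2$ name the token $v=y$ from the single number $y$. At the next step, the embedding of that token supplies its bits. So no carry is ever propagated, and addresses and positions are compared as numbers.

\textbf{No Second Interpreter:}~ We label some tokens with addresses, and define the content of a cell as the rightmost token bearing its label. A full history of writes fits this definition. So does a copy of the memory followed by one round of writes. One formula for a round therefore serves both theorems.

We keep the instruction set, the one-word tokens and the architecture of the original. The feed-forward width drops from $\bigO(\log^2 n)$ to $\bigO(\log n)$. The whole argument is in Appendices~\ref{app:tool}--\ref{app:space} and invokes no outside result. It does reuse known devices, notably the write log of \citet{yang2025powerful}, quadratic attention scores \citep{barcelo2024,strobl2024} and the alternating buffers of \citet{jiang2026}; see Appendix~\ref{app:related}.

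\section{Preliminary}\label{sec:prelim}

\textbf{Tokens}~~~ For input length $n$, let $w=\Theta(\log n)$ be the word size and $\mathbb U=\{0,\dots,2^w-1\}$ the set of words. The vocabulary is $\Sigma=\mathbb U\cup\{\sep\}$, and $\bar\Sigma=\Sigma\cup\{\mask\}$ adds the mask. We identify $\sep$ with $-1$ and $\mask$ with $-2$, so every token is an integer. Sequences $\mathbf x=(x_0,\dots,x_{N-1})\in\bar\Sigma^N$ are indexed from $0$. The context length $N$ includes the prompt.

\textbf{Masked Diffusion Model (MDM)}~~~ Generation starts from a prompt followed by masks. At each step, an encoder-only Transformer (Appendix~\ref{app:encoder}) gives every position logits over $\Sigma$. The \emph{confidence} of a position is its largest softmax probability. The $K$ most confident masks are replaced by their most probable tokens, with the same $K$ at every step.

\textbf{Any-Process MDM (AP-MDM)}~~~ Here each position also has three control logits, for remask, insert and delete, and a control is on when its logit is positive. We always leave insert and delete off. A step then works as follows. A position with remask on becomes $\mask$. Every other mask becomes its most probable token, and all remaining tokens stay as they are.

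\section{Simulating PRAM with Masked Diffusion}

We simulate the concurrent-read, exclusive-write PRAM of Appendix~\ref{app:pram}, first without editing and then with remasking.

\subsection{Optimal Parallel Time}

\begin{definition}[\citealp{yang2025powerful}]
$\mathsf{PRAM}(P,T)$ consists of the problems decided by a uniform PRAM with $P(n)$ processors in $T(n)$ rounds. $\mathsf{MDM}(N,T)$ consists of those decided in $T(n)$ steps by an MDM with context length $N(n)$, constant depth and embedding size $\bigO(\log n)$.
\end{definition}

\begin{theorem}[MDM Simulation of PRAM, Informal]\label{thm:time}
An MDM reproduces the output of a $P$-processor, $T$-round PRAM in $T+1$ steps, using $\bigO(PT)$ positions after the prompt. Hence $\mathsf{PRAM}(P,T)\subseteq\mathsf{MDM}(\bigO(n+PT),\,T+1)$. The formal version is Theorem~\ref{thm:time-formal}.
\end{theorem}

\textbf{Each step appends one block, which records the state and the latest action of every processor.} A position in the new block fetches the old state of its processor, looks up the memory if needed, and evaluates the formula for the current instruction. Later masks output the uniform distribution, so the decoder leaves them alone.

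\subsection{Optimal Space}

\begin{theorem}[AP-MDM Simulation of PRAM, Informal]\label{thm:space}
If the PRAM has $S$ memory cells, an AP-MDM that never inserts or deletes reproduces its output in $T+1$ steps with context length $\bigO(S+P)$. The formal version is Theorem~\ref{thm:space-formal}.
\end{theorem}

\textbf{The lookup that executes a load also compresses the history.} Applied to all $S$ addresses in parallel, it produces a copy of the current memory. We write this copy and the next block into the empty half of the context, and remask the other half.

\textbf{Remark}~~ \citet{yang2025powerful} write the two context lengths as $\bigO(PT)$ and $\bigO(S)$. Their first context contains the prompt, which presupposes $n=\bigO(PT)$. Their second contains $4P$ tokens of processor state, which presupposes $P=\bigO(S)$. Our bounds are theirs with these terms made explicit.

\section{Conclusion}

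Both PRAM simulations follow from one integer formula for a round, used with two layouts of the context. The conversion between a number and its bits is left to the output and embedding layers that every language model already has. This relies on word-sized tokens and logarithmic precision, both of which belong to the original setting.

\begin{thebibliography}{99}\small

\bibitem[Barcel\'o et~al.(2024)]{barcelo2024}
P.~Barcel\'o, A.~Kozachinskiy, A.~W. Lin, and V.~Podolskii. Logical languages accepted by transformer encoders with hard attention. \emph{ICLR}, 2024.

\bibitem[Br\"osamle(2026)]{brosamle2026}
M.~Br\"osamle. Latest exact match attention. arXiv:2609.25802, 2026.

\bibitem[Jiang et~al.(2026)]{jiang2026}
H.~Jiang, N.~Haghtalab, and L.~Chen. Diffusion language models are provably optimal parallel samplers. \emph{ICLR}, 2026. arXiv:2512.25014.

\bibitem[Li et~al.(2026)]{li2026}
Y.~Li, A.~Svete, A.~Sabharwal, and W.~Merrill. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.

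\bibitem[Merrill and Sabharwal(2024)]{merrill2024}
W.~Merrill and A.~Sabharwal. The expressive power of transformers with chain of thought. \emph{ICLR}, 2024. arXiv:2310.07923.

\bibitem[Merrill and Sabharwal(2025)]{merrill2025}
W.~Merrill and A.~Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. arXiv:2503.03961, 2025.

\bibitem[Strobl et~al.(2024)]{strobl2024}
L.~Strobl, D.~Angluin, D.~Chiang, J.~Rawski, and A.~Sabharwal. Transformers as transducers. arXiv:2404.02040, 2024.

\bibitem[Svete and Sabharwal(2025)]{svete2025}
A.~Svete and A.~Sabharwal. On the reasoning abilities of masked diffusion language models. arXiv:2510.13117, 2025.

\bibitem[Tzamos et~al.(2026)]{tzamos2026}
C.~Tzamos et~al. Can LLMs be computers? Percepta blog post, 2026. Cited from memory.

\bibitem[Weiss et~al.(2021)]{weiss2021}
G.~Weiss, Y.~Goldberg, and E.~Yahav. Thinking like transformers. \emph{ICML}, 2021.

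\bibitem[A.~Yang et~al.(2025)]{cookbook}
A.~Yang, C.~Watson, A.~Xue, et~al. The transformer cookbook. arXiv:2510.00368, 2025.

\bibitem[Yang et~al.(2025a)]{yang2025powerful}
C.~Yang, C.~Zhou, D.~Wipf, and Z.~Li. On powerful ways to generate: Autoregression, diffusion, and beyond. arXiv:2510.06190, 2025.

\bibitem[Yang et~al.(2025b)]{yang2025pencil}
C.~Yang, N.~Srebro, D.~McAllester, and Z.~Li. PENCIL: Long thoughts with short memory. \emph{ICML}, 2025.

\bibitem[Zhang et~al.(2026)]{zhang2026}
J.~Zhang, C.~Liang, H.~Jiang, B.~Yuan, and J.~Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

Both theorems are due to \citet{yang2025powerful}, and we know of no other proof of them. From their construction we keep three ideas: one record per processor and round, a rightmost match to find the latest write, and uniform logits to postpone a position. Our contribution is to run the simulation on integers through to the output layer, and to derive both bounds from the same round.

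Other simulations concern different models or give different bounds. \citet{jiang2026} simulate Boolean circuits in optimal depth and, with remasking, optimal width. Their predictor is a circuit built from the simulated one, rather than a Transformer of logarithmic width. We take the alternation between two buffers from them; pairing a snapshot with a log of recent writes is standard in storage systems. \citet{svete2025} relate MDM to polynomially padded looped Transformers, and \citet{zhang2026} separate sampling with and without revision. For the sequential word RAM, \citet{li2026} and \citet{brosamle2026} work over a fixed alphabet and spend order $w$ or more decoding steps per instruction.

The Transformer devices we use are known. Giving each operation its own layer and coordinates follows RASP \citep{weiss2021} and \texttt{FASP} \citep{yang2025pencil}; we prove the small part that we need. The score $2qk-k^2$ is from \citet[Lemma~B.1]{strobl2024}, who generalize \citet{barcelo2024}. \citet{tzamos2026} also use such scores for the memory of a sequential interpreter. A positional term for breaking ties appears in \citet{merrill2024}, and division by attention in \citet{merrill2025}. \citet{cookbook} collect many constructions of this kind.

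\section{Parallel Random Access Machine}\label{app:pram}

We use the machine of \citet{yang2025powerful}. It has $S\le 2^w$ shared cells, each holding a word and initially zero outside the input. It has $P\le 2^w$ processors, all running a fixed program $I_0,\dots,I_\ell$. Processor $p\in\{0,\dots,P-1\}$ has a counter $\pc$ and registers $R_0,\dots,R_k$, for a constant $k\ge1$. These start at zero, except that $R_0=p$ and, optionally, $R_1=P\bmod 2^w$. As in the original, a counter must fit in a word, so we take $n$ large enough that $\ell<2^w$.

In each round $t=1,2,\dots$, every processor executes $I_\pc$, and increments $\pc$ unless it jumps or halts.
\begin{center}
\begin{tabular}{ll}
\texttt{LOAD}, \texttt{STORE} & $R_r\gets\Mem[R_s]$, respectively $\Mem[R_s]\gets R_r$\\
\texttt{LOADI} & $R_r\gets$ a constant modulo $2^w$\\
\texttt{ADD}, \texttt{SUB} & $R_r\gets (R_r\pm R_s)\bmod 2^w$\\
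\texttt{AND}, \texttt{XOR} & $R_r\gets$ the bitwise operation on $R_r$ and $R_s$\\
\texttt{SHL}, \texttt{SHR} & shift the $w$ bits of $R_r$ by $R_s\bmod w$ places, filling with zeros\\
\texttt{BRZ}, \texttt{JMP} & jump to a fixed line if $R_r=0$, respectively always\\
\texttt{HALT} & stop
\end{tabular}
\end{center}
Write $\Mem_t$ for the memory after round $t$. Loads in round $t$ see $\Mem_{t-1}$. We consider legal runs, in which addresses and counters stay in range and no two stores of a round share an address. The machine \emph{halts within $T$ rounds} if every processor has executed \texttt{HALT} by round $T$. Its output is the final content of a designated cell $o$.

\paragraph{Output Convention.} We treat \texttt{HALT} as the instruction ``$R_k\gets\Mem[o]$, leaving $\pc$ unchanged'', which then repeats forever. This has no effect on the memory. In round $T$ every processor executes it, so afterwards every $R_k$ holds the output.\footnote{If the output is designated to be a register, let \texttt{HALT} do nothing and read that register from the block $B_T$ defined below.}

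\section{Encoder Transformer Architecture}\label{app:encoder}

We use the architecture in which \citet{yang2025powerful} prove their main theorem. The state at position $i$ starts as the sum of a token embedding and a positional embedding. The latter is the number $i$ in one coordinate.\footnote{Their second proof uses the binary digits of the position. That also works here, since $i$ is a linear function of its digits.} Each layer adds to the state the output of attention, and then the output of a feed-forward network.

An attention head has linear query, key and value maps. At position $i$ it averages the values over those positions $j$, anywhere in the sequence, whose key has the largest inner product with the query of $i$. A feed-forward network is a linear map, followed by ReGLU gates $(a,b)\mapsto a\,(b)_+$, followed by a linear map. Here $(b)_+=\max(b,0)$. The logits are linear in the final state.

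The network depends on $n$, as its embedding size does. Our weights will be explicit integers determined by the program and by $n,w,P,S$. They do not depend on $T$ or on the input.

\section{Key Tool: Integer Features}\label{app:tool}

\subsection{Definition and Realization}

Let $\beta_h(z)=\lfloor z/2^h\rfloor\bmod 2$. We embed a token $z$ as
\[
E(z)=\Bigl(1,\ z,\ \bigl(\beta_h(z)\bigr)_{0\le h<w},\ \bigl(\ind{z\bmod w=h}\bigr)_{0\le h<w}\Bigr)\in\mathbb Z^{2w+2}.
\]
Given a sequence $\mathbf x$, write $\pos(i)=i$ and $\tok(i)=x_i$.

\begin{definition}[Feature]
A feature assigns an integer vector of dimension $\bigO(w)$ to each position of each sequence. It must be obtained from $\pos$ and $E(\tok)$ by $\bigO(1)$ uses of two rules.
\begin{enumerate}
\item \textbf{Arithmetic.} Apply an integer linear map, a coordinatewise product, or a coordinatewise $(\cdot)_+$ to earlier features.
\item \textbf{Lookup.} From scalar features $q,\kappa$ and a feature $f$, form $\near(q,\kappa,f)$. Its value at $i$ is $f(j)$, where $j$ is the rightmost position minimizing $|\kappa(j)-q(i)|$.
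\end{enumerate}
\end{definition}

\begin{lemma}[Realization]\label{lem:real}
For scalar features $y,\gamma,\rho$, there is an encoder of depth $\bigO(1)$, with embedding size and feed-forward width $\bigO(w)$, whose logit for each $v\in\Sigma$ is
\begin{equation}\label{eq:logit}
\gamma\,(2vy-v^2)=\gamma\,\bigl(y^2-(v-y)^2\bigr),
\end{equation}
and whose remask, insert and delete logits are $2\rho-1$, $-1$ and $-1$.
\end{lemma}

\begin{proof}
Give each intermediate feature its own coordinates, which are zero until it is written. Write the features one at a time, setting unused sublayers to zero. The constant $1$ is available from $E$. An arithmetic rule takes one feed-forward network, because
\[
a=a\,(1)_+,\qquad (a)_+=1\cdot(a)_+,\qquad ab=a\,(b)_+-a\,(-b)_+ .
\]
A head with query $1$, key $j$ and value $j+1$ gives every position the length $N$. For a lookup, first compute $Nq$ and $\kappa^2$. Then use a head with query $(2Nq(i),-N,1)$, key $(\kappa(j),\kappa(j)^2,j)$ and value $f(j)$. Its score is
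\[
Nq(i)^2-N\bigl(\kappa(j)-q(i)\bigr)^2+j .
\]
The squared distances are integers and $0\le j<N$, so the unique maximizer is the required position. Finally, all the logits are linear in the features $\gamma y$, $\gamma$, $\rho$ and $1$.
\end{proof}

By \eqref{eq:logit}, a position with $\gamma=1$ and $y\in\Sigma$ predicts $y$ with confidence greater than $1/|\Sigma|$. A position with $\gamma=0$ has confidence exactly $1/|\Sigma|$.

\subsection{Derived Features}

The following are features. Outside the stated ranges they take integer values that we never use.
\begin{itemize}
\item \emph{Cases.} For integers, $\ind{a\le b}=(b-a+1)_+-(b-a)_+$. Sums and products then give equality tests, Boolean combinations, and definitions with $\bigO(1)$ cases.
\item \emph{Fetching.} For $0\le q<N$, we have $E(x_q)=\near(q,\pos,E(\tok))$.
\item \emph{Division.} For $0\le q<N$ and a given integer $d\ge1$, we have $\lfloor q/d\rfloor=\near(2q-d+1,\,2d\cdot\pos,\,\pos)$. Indeed, the keys are $2d$ apart, and the query is within $d-1$ of $2d\lfloor q/d\rfloor$. This also gives $q\bmod d$.
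\item \emph{End of the text.} $\fin=\near(0,\ind{\tok=\mask},\pos+1)$ is one more than the last unmasked position.
\item \emph{Memory.} For a scalar feature $\lambda$, called the \emph{label}, let $\rd_\lambda(a)$ be the rightmost token with label $a$, or $0$ if there is none. To compute it, obtain $(\lambda(j),x_j)=\near(a,\lambda,(\lambda,\tok))$ and return $\ind{\lambda(j)=a}\,x_j$.
\end{itemize}

\subsection{One Round of the PRAM}

The \emph{record} of a processor after round $t$ consists of the $c=k+4$ tokens
\[
(\mathit{address},\ \mathit{value},\ \pc,\ R_0,\dots,R_k).
\]
The first two describe the store it executed in round $t$. They are $(-1,0)$ if it executed no store, or if $t=0$. The \emph{block} $B_t$ lists the $P$ records in order and has length $K=cP$. Let $m$ be the length of the prompt.

\begin{lemma}[One Round]\label{lem:round}
For scalar features $e,\lambda$, there is a feature $\nxt_\lambda(e)$ with the following values at every position where $0\le e<K$.
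\begin{enumerate}
\item[(a)] If $\fin=m$, it equals $B_0[e]$.
\item[(b)] If $\fin>m$, the $K$ tokens just before position $\fin$ form $B_t$, and $\rd_\lambda(a)=\Mem_t[a]$ for every address $a$, it equals $B_{t+1}[e]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Entry $e$ is slot $e\bmod c$ of processor $p=\lfloor e/c\rfloor$. In case (a), it equals $p$ in the slot of $R_0$ and a known constant in each other slot.

In case (b), fetch the embeddings of the $c$ tokens starting at position $\fin-K+cp$. These form the old record of $p$. Split into $c(\ell+1)$ cases according to the slot and the old counter. Each case fixes the instruction and the registers it names. The required entry is then a constant, an old register, a choice between two constants according to $\ind{R_r=0}$, a loaded word $\rd_\lambda(R_s)$ or $\rd_\lambda(o)$, or one of the following functions of $u=R_r$ and $v=R_s$:
\begin{align*}
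\texttt{ADD}(u,v)&=u+v-2^w\,\ind{u+v\ge 2^w},\\
\texttt{SUB}(u,v)&=u-v+2^w\,\ind{u<v},\\
\texttt{AND}(u,v)&=\textstyle\sum_{h<w}2^h\beta_h(u)\beta_h(v),\\
\texttt{XOR}(u,v)&=u+v-2\,\texttt{AND}(u,v),\\
\texttt{SHL}(u,v)&=\textstyle\sum_{h<w}\ind{v\bmod w=h}\sum_{g<w-h}2^{g+h}\beta_g(u),\\
\texttt{SHR}(u,v)&=\textstyle\sum_{h<w}\ind{v\bmod w=h}\sum_{h\le g<w}2^{g-h}\beta_g(u).
\end{align*}
Each sum over $h$ is the inner product of two $w$-dimensional vectors, one linear in $E(u)$ and the other linear in $E(v)$. So all of these are features.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\begin{theorem}[MDM Simulation of PRAM, Formal]\label{thm:time-formal}
Fix a PRAM program with $P=P(n)$ processors, and let $K=(k+4)P$. There is an encoder of depth $\bigO(1)$, with embedding size and feed-forward width $\bigO(\log n)$, with the following property. Suppose the PRAM halts within $T$ rounds on the input with values $v_1,\dots,v_n$ at addresses $a_1,\dots,a_n$. Start the MDM on
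\[
(a_1,v_1,\dots,a_n,v_n,\sep)
\]
followed by $K(T+1)$ masks, and reveal $K$ tokens per step. Then after $T+1$ steps the last token is the output of the PRAM.
\end{theorem}

\begin{proof}
Here $m=2n+1$. Call $i$ a \emph{value position} if $i<m$ and $i$ is odd, or if $i\ge m$ and $(i-m)\bmod c=1$. Put $\lambda(i)=x_{i-1}$ at value positions and $\lambda(i)=-1$ elsewhere. Apply Lemma~\ref{lem:real}, ignoring the control logits, with
\[
e=\pos-\fin,\qquad y=\nxt_\lambda(e),\qquad \gamma=\ind{e<K}.
\]
We show by induction that after $t\le T+1$ steps the sequence is
\[
\text{prompt}\ \ B_0\ B_1\cdots B_{t-1}\ \ \mask\cdots\mask .
\]
This holds for $t=0$. Assume it for some $t\le T$. The first $K$ masks have $e=0,\dots,K-1$ and $\gamma=1$, and all later masks have $\gamma=0$.

If $t=0$, then $y=B_0[e]$ on the first $K$ masks by Lemma~\ref{lem:round}(a). Let $t\ge1$. Since $\sep$ and $\mask$ are negative, the tokens with nonnegative labels are the input values, followed by the values stored in rounds $1,\dots,t-1$ in chronological order. Each is labelled with its address. Hence $\rd_\lambda$ agrees with $\Mem_{t-1}$, and $y=B_t[e]$ on the first $K$ masks by Lemma~\ref{lem:round}(b).

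In either case, these $K$ masks predict $B_t$ with confidence above $1/|\Sigma|$, while the other masks have confidence $1/|\Sigma|$. So the step appends $B_t$, completing the induction. The final token is a register $R_k$ in $B_T$, which holds the output.
\end{proof}

\section{Proof of Theorem~\ref{thm:space}}\label{app:space}

\begin{theorem}[AP-MDM Simulation of PRAM, Formal]\label{thm:space-formal}
Fix a PRAM program with $P=P(n)\in\mathbb U$ processors and $S=S(n)\ge n$ cells, and let $L=1+S+(k+4)P$. There is an AP-MDM that never inserts or deletes, of depth $\bigO(1)$ and with embedding size and feed-forward width $\bigO(\log n)$, with the following property. Suppose the PRAM halts within $T$ rounds on the input with $v_0,\dots,v_{n-1}$ in its first $n$ cells. Start the model on $(P,v_0,\dots,v_{n-1})$, padded with masks to length $2L$. Then after step $T+1$, and after every later step, the last unmasked token is the output of the PRAM.
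\end{theorem}

\begin{proof}
Here $m=n+1$. Put $\Mem_{-1}=\Mem_0$ and
\[
C_t=\bigl(P,\ \Mem_{t-1}[0],\dots,\Mem_{t-1}[S-1],\ B_t\bigr)\in\Sigma^L .
\]
We will produce the run
\[
\text{padded prompt}\ \to\ \mask^L\,C_0\ \to\ C_1\,\mask^L\ \to\ \mask^L\,C_2\ \to\ \cdots .
\]
Let $a=(\pos\bmod L)-1$, and define at position $i$
\[
\lambda=\begin{cases}
a & \text{if } 0\le a<S \text{ and } x_i\ne\mask,\\
x_{i-1} & \text{if } a\ge S \text{ and } (a-S)\bmod c=1,\\
-1 & \text{otherwise,}
\end{cases}
\qquad
y=\begin{cases}
P & \text{if } a=-1,\\
\rd_\lambda(a) & \text{if } 0\le a<S,\\
\nxt_\lambda(a-S) & \text{if } a\ge S.
\end{cases}
\]
Apply Lemma~\ref{lem:real} with $\gamma=1$ and $\rho=\ind{\,\lfloor\pos/L\rfloor=\lfloor(\fin-1)/L\rfloor\,}$. Whenever all unmasked tokens lie in one half, a step remasks that half and fills the other half with $y$.

On the padded prompt, $\fin=m$ and $\rd_\lambda$ agrees with $\Mem_0$. By Lemma~\ref{lem:round}(a), the first step writes $C_0$.

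Now suppose that one half holds $C_t$ and the other is masked. The tokens with nonnegative labels are the cells of $\Mem_{t-1}$, followed by the values stored in round $t$, each labelled with its address. So $\rd_\lambda$ agrees with $\Mem_t$. Also $\fin\ge L>m$, and $B_t$ lies just before position $\fin$. By Lemma~\ref{lem:round}(b), the step writes $C_{t+1}$.

Thus step $t+1$ writes $C_t$. For every $t\ge T$ we have $C_t=C_T$, whose last token is the output.
\end{proof}

We close with three remarks, none of which is needed for the proofs above.

\paragraph{Stopping.} One of the stopping criteria that \citet{yang2025powerful} allow for AP-MDM is the repetition of a sequence. Our run repeats by step $T+3$. Decoding is deterministic, so any repeated sequence recurs forever and must hold $C_T$. The model therefore stops with the right answer without knowing $T$.

\paragraph{Precision.} In both constructions, every weight, hidden coordinate, score and logit is an integer of magnitude at most $(2^wN)^{\bigO(1)}$. So $\bigO(\log n+\log N)$ bits represent them exactly.

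\paragraph{Softmax Attention.} Both theorems also hold for softmax attention over the reals. Fix $n$ and $N$, so that there are finitely many sequences, and multiply all queries by a factor $\alpha$. Every head in use has a unique maximizer. By induction over the layers, the logits therefore converge to those above as $\alpha\to\infty$. Each choice of a revealed token, of the $K$ positions to reveal, and of a control in our runs is decided by strict inequalities. The runs are thus unchanged for large enough $\alpha$.

\end{document}
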